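# Diophantine Approximation Governs the Cluster Effect in a Filtering Branch and Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The filtering branch-and-bound method of Eichfelder, Klamroth and Niebling obtains feasible solutions from minimizers of convex underestimators. We ask how many boxes this costs. Consider a unique, nondegenerate minimal solution in the interior of a cube in $\mathbb R^n$, with $1\le m<n$ active constraints and with gradients in general position relative to the coordinate axes. We keep the reference point of the method monotone. We give an explicit Diophantine sum that, up to constant factors, bounds the number of boxes subdivided near this solution from above for every position of the cube, and from below for most positions. The sum grows polynomially in $1/\varepsilon$, although the relaxations are of second order. For $m=1$ and almost every position, the number of boxes is $\varepsilon^{-(n-1)/(2n)+o(1)}$ for almost every gradient. It is $\varepsilon^{-(n-1)/(2t)+o(1)}$ if the partial derivatives are algebraic and span a $\mathbb Q$-vector space of dimension $t$. Corresponding formulas hold for every $m<n$.

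## 1 Introduction and Motivation

A branch-and-bound method for a constrained problem has to prove lower bounds, and it has to find feasible solutions. The MOCP$\alpha$BB algorithm of [6] treats the largest constraint value as a second objective. On each box it minimizes the $\alpha$BB underestimators [1] of both objectives and passes the two minimizers through a dominance filter. It is shown in [6] that this procedure terminates. In this paper, we determine how many boxes it needs near a nondegenerate minimal solution.

### 1.1 Upper Bounds on a Grid

On a small box, the minimizer of a function with nonzero partial derivatives is a vertex. The algorithm therefore looks for good feasible solutions on a dyadic grid. These solutions form a thin cap, and whether a grid meets a thin cap is an arithmetic question.

*Example 1* Let $x^*=(\frac13,\frac13)^T$ and consider
$$\min\ a^Tx\quad\text{s.t.}\quad |x-x^*|^2-a^T(x-x^*)\le0,\quad x\in[0,1]^2 .$$
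The problem is convex, so we take its functions as their own underestimators. We show in Section 6 that the main loop of the algorithm, as specified in Section 2.1, needs $\Theta(\varepsilon^{-1/2})$ iterations for $a=(1,1)^T$ and $\Theta(\varepsilon^{-1/4})$ iterations for $a=(1,\sqrt2)^T$.

### 1.2 Related Literature

The accumulation of boxes near a minimal solution is known as the cluster problem [4, 14]. For constrained problems, Kannan and Barton [9] give conditions under which first- or second-order lower bounds mitigate it. Their estimates assume that the optimal upper bound is already known. For certain problems without nonlinear constraints, logarithmic bounds on the whole run are available [5]. Procedures that yield convergent upper bounds under nonconvex constraints are developed in [8, 11, 12], with the aim of ensuring termination. To our knowledge, matching bounds for the clustering caused by the search for feasible solutions have not been given before.

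Our arithmetic tools are classical. Thin caps govern the integer hull of a ball [2]. The principle that homogeneous approximation controls inhomogeneous approximation for every shift, and does so sharply for almost every shift, is familiar from transference theorems, see [3]. Formulas involving a maximum over rational subspaces, as in Theorem 3(iii), are standard consequences of the Subspace Theorem, see [7, 13].

### 1.3 Contribution

Section 2 defines a sum $\Sigma(\varepsilon)$ that depends only on the Jacobian of the active constraints. After a local analysis in Section 3, we prove in Section 4 that $\Sigma(\varepsilon)$ gives the order of the number of boxes near the minimal solution. The upper bound holds for every position of the cube. The lower bound holds outside a set of positions of arbitrarily small measure. No knowledge of the optimal value is assumed. In Section 5 we evaluate the exponent of $\Sigma$ for generic and for algebraic data. Section 6 treats Example 1 and a test instance from [6].

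## 2 Definitions and Notations

Let $f,g_1,\dots,g_r\colon\mathbb R^n\to\mathbb R$ be twice continuously differentiable, and let $G=\max_k g_k$ and $X=\xi+[0,1]^n$. Other cubes reduce to this case by scaling. We consider
$$\min_{x\in X}f(x)\quad\text{s.t.}\quad G(x)\le0.\tag{P}$$
We write $|\cdot|$ for the Euclidean norm and $e$ for the all-one vector. The letters $c,C$ denote positive constants that do not depend on $\varepsilon$, on the box or on the iteration. The accuracy $\varepsilon>0$ is always sufficiently small.

### 2.1 The Algorithm

Repeated bisection of a longest edge generates a tree of boxes with root $X$. Let $w(B)$ be the length of the longest edge of $B$, called its *width*. The cells of the grids $\xi+2^{-k}\mathbb Z^n$ in $X$ belong to the tree, and we call them *grid cubes*. If a box $B$ of the tree contains an interior point of a grid cube $Q$, then $B\supseteq Q$ or $B$ is a descendant of $Q$.

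On $B=[\underline x,\overline x]$ the algorithm uses the convex underestimator
$$f_\alpha(x)=f(x)+\tfrac\alpha2(\underline x-x)^T(\overline x-x),$$
the analogous functions $g_{k,\beta_k}$, and $G_\beta=\max_kg_{k,\beta_k}$. We assume that $\alpha,\beta_k\in[0,\bar\alpha]$ for a fixed $\bar\alpha$. Hence
$$0\le f-f_\alpha\le Cw(B)^2,\qquad 0\le G-G_\beta\le Cw(B)^2\qquad\text{on }B.\tag{1}$$
The minimizers $x^f(B)$ of $f_\alpha$ and $x^G(B)$ of $G_\beta$ are the *trial points* of $B$. The minimal values are $\underline f(B)$ and $\underline G(B)$. The parameters, the trial points and the bisected edge depend only on the box.

The working list initially contains $X$. While it is not empty, the main loop of [6, Algorithm 1] repeats the following steps.

1. Remove from the list a box with smallest $\underline f$ if a feasible trial point is known, and a box with smallest $\underline G$ otherwise. Bisect it.
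2. For each half $B$, record its trial points and update the reference point $\bar p=(U,V)$. Put $B$ into the list if and only if some $y\in B$ satisfies
$$f_\alpha(y)<U-\varepsilon/2,\qquad G_\beta(y)<V-\varepsilon/2.\tag{2}$$

Condition (2) is the condition $\tilde t<-\varepsilon/2$ of [6]. Here $U$ is the least value of $f$ at a recorded feasible trial point. In [6], the second component of $\bar p$ is $q_2^1$, the least value of $G$ at a recorded trial point with $f<U$. As long as one of these values is undefined, it is replaced by a constant $M\ge1+\max_X\max\{f,G\}$.

The value $q^1_2$ can increase when $U$ decreases. However, the proofs of [6, Theorem 4 and Lemma 8] apply the inequality under which a box was stored to the final $\bar p$, and thus treat $\bar p$ as nonincreasing. We enforce this by letting **$V$ be the least value that $q_2^1$ has taken so far**. Our upper bounds use this convention. Our lower bounds also hold for $V=q_2^1$. In both versions $V>0$, and
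$$\text{no recorded trial point satisfies } f<U \text{ and } G<V.\tag{3}$$
We do not consider the optional post processing of [6].

### 2.2 Assumptions and the Diophantine Sum

**Assumption 1** The following conditions hold throughout.

(i) Problem (P) has a unique minimal solution $x^*$, with value $f^*$, and $x^*\in\operatorname{int}X$. The active constraints are $g_1,\dots,g_m$, where $1\le m<n$.

(ii) With their Jacobian $A\in\mathbb R^{m\times n}$ at $x^*$, we have $\nabla f(x^*)=-A^T\lambda$ for some $\lambda>0$. The Hessian of the Lagrangian is positive definite on $T=\ker A$.

(iii) All entries of $\nabla f(x^*)$ and all minors of $A$ are nonzero.

Let $d=n-m$ and $\Lambda=e^T\lambda$, and let $P$ be the orthogonal projection onto $T$. The positions $\xi$ for which (i) holds with the same $x^*$ form an open set $\Xi\subseteq x^*-[0,1]^n$.

As in the literature on clustering, we fix a small ball $W$ around $x^*$. We denote by $N(\varepsilon)$ the number of subdivided boxes that meet $W$.

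Let $\mathcal K$ be the family of supports of the vectors $A^T\mu$ with $\mu\ge0$, $\mu\ne0$. It contains $\{1,\dots,n\}$. Let $s$ be the least cardinality of a member of $\mathcal K$. By (iii), a nonzero vector in $T^\perp$ has at least $d+1$ nonzero entries, so $d+1\le s\le n$. For $m=1$ we have $s=n$. We identify $\mathbb R^K$ with the vectors supported in $K$.

**Definition 1** For $\rho>0$ let
$$\delta_K(\rho)=\min_{q\in\mathbb Z^K\setminus\{0\}}\big(|Pq|+\rho|q|\big),\qquad\delta(\rho)=\max_{K\in\mathcal K}\delta_K(\rho),\qquad\Sigma(\varepsilon)=\sum_{j\ge0:\ 4^{-j}\ge\varepsilon}\delta(2^{-j})^{-d}.$$

Thus $\delta$ is small when short integer vectors are nearly normal to $T$. The function $\delta$ is nondecreasing, and
$$\rho\le\delta(\rho)\le1+\rho,\qquad\delta(t\rho)\ge t\,\delta(\rho)\quad(0<t\le1).\tag{4}$$
In particular, $\Sigma(\varepsilon)\ge c\log(1/\varepsilon)$.

**Lemma 1** *Let $E\subseteq\mathbb R^K$ be a rational subspace of dimension $k\ge1$, and let $a=\dim(E\cap T^\perp)$. Then $\delta_K(\rho)\le C\rho^{a/k}$ for $\rho\le1$. In particular, $\delta(\rho)\le C\rho^{1-d/s}$.*

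*Proof* The symmetric convex set $\{q\in E:|Pq|\le\tau,\ |q|\le\tau/\rho\}$ has volume at least $c\tau^k\rho^{-a}$. By Minkowski's theorem it contains a nonzero integer vector for $\tau=C\rho^{a/k}$. For $E=\mathbb R^K$ we have $a\ge|K|-d$. ∎

We also use two published results.

*Flatness theorem* (Khinchine, see [10]). There is $F=F(n)\ge1$ with the following property. If a convex body $D\subset\mathbb R^k$, $k\le n$, contains no integer point, then $\max_Dq^Tx-\min_Dq^Tx\le F$ for some $q\in\mathbb Z^k\setminus\{0\}$.

*Subspace Theorem* (Schmidt [13]). Let $L_1,\dots,L_k$ be independent linear forms on $\mathbb R^k$ with real algebraic coefficients, and let $\eta>0$. Then the nonzero integer solutions of $|L_1(x)\cdots L_k(x)|\le|x|^{-\eta}$ lie in finitely many proper rational subspaces.

## 3 Boxes and Trial Points near the Minimal Solution

Define the *search region* $R=\{y\in X:f(y)<U-\varepsilon/2,\ G(y)<V-\varepsilon/2\}$.

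**Lemma 2**

*(i) A point that has belonged to $R$ at all times so far lies in a box of the working list. With monotone $V$, this applies to every point of the current $R$.*

*(ii) Every box that enters the list has width at least $c\varepsilon$. Hence the algorithm terminates.*

*(iii) Every box selected before a feasible trial point is known has width at least some $w_1>0$ independent of $\varepsilon$.*

*Proof* (i) Every generated box that contains the point satisfies (2).

(ii) By (1) and (2), the trial points of such a box $B$ satisfy $f<U-\varepsilon/2+Cw(B)$ and $G<V-\varepsilon/2+Cw(B)$. Now use (3).

(iii) Since $A$ has full rank, $\min_XG=-\gamma<0$. While $U=M$, a minimizer of $G$ belongs to $R$. By (i), a selected box $B\ne X$ has $\underline G(B)\le-\gamma$. Hence $0<G(x^G(B))\le-\gamma+Cw(B)^2$. ∎

The map $x\mapsto(u,z)=\big((g_1,\dots,g_m)(x),P(x-x^*)\big)\in\mathbb R^m\times T$ is a $C^2$ diffeomorphism near $x^*$. Let $\Phi$ be its inverse. Then $G(\Phi(u,z))=\max_ku_k$ and $\Phi(u,z)=x^*+z+O(|u|+|z|^2)$. Taylor expansion of the Lagrangian gives
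$$c|z|^2-C|u|^2\le f(\Phi(u,z))-f^*+\lambda^Tu\le C(|z|^2+|u|^2).\tag{5}$$

**Lemma 3** *There is $\eta_0>0$ with the following property. If $y\in X$ satisfies $G(y)\le b$ and $f(y)\le f^*-\Lambda b+t$, where $|b|\le\eta_0$ and $t\le\eta_0$, then $y=\Phi(u,z)$ with*
$$c(|u-be|+|z|^2)\le t+Cb^2.$$
*In particular, $G(y)\le b$ with $|b|\le\eta_0$ implies $f(y)\ge f^*-\Lambda b-Cb^2$.*

*Proof* By uniqueness and compactness, $y$ is as close to $x^*$ as we wish if $\eta_0$ is small. For $u'=be-u\ge0$, (5) gives $\lambda^Tu'+c|z|^2\le t+C(b^2+|u'|^2)$. Since $\lambda>0$ and $u'$ is small, the term $C|u'|^2$ can be absorbed on the left. ∎

The next lemma explains the role of $\mathcal K$.

**Lemma 4** *There is $w_0>0$ with the following property. If a trial point $x$ of a box $B$ with $w(B)\le w_0$ is close to $x^*$, then there is $K\in\mathcal K$ such that, for all $j\in K$, $x_j$ is an endpoint of the $j$-th edge of $B$.*

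*Proof* The gradients of the underestimators at $x$ are close to those of the original functions at $x^*$. By Assumption 1(iii), $x^f(B)$ is therefore a vertex.

Let $x=x^G(B)$, and let $J$ be the set of coordinates in which $x$ is not an endpoint. Only indices $k\le m$ can attain the maximum in $G_\beta(x)$. By optimality, a convex combination of $\nabla g_{1,\beta_1}(x),\dots,\nabla g_{m,\beta_m}(x)$ vanishes on $J$. The simplex is compact and there are finitely many sets $J$. Hence, if the gradients are close enough to the rows of $A$, a convex combination of these rows also vanishes on $J$. Let $K$ be its support. ∎

**Lemma 5** *Let $K$ be the support of $v=A^T\mu$, where $\mu\ge0$, $\mu\neq0$, and let $\sigma_j=\operatorname{sign}v_j$. Then, for all $\Delta\in\mathbb R^n$,*
$$|\Delta|\le C\max\Big\{\max_k(A\Delta)_k,\ \max_{j\in K}(-\sigma_j\Delta_j)\Big\}.$$

*Proof* By homogeneity and compactness, it suffices to show that $\Delta=0$ whenever the maximum is nonpositive. In that case $0\ge\mu^TA\Delta=\sum_{j\in K}|v_j|\sigma_j\Delta_j\ge0$. Thus $\Delta_K=0$, and $(A\Delta)_k=0$ on the support $I$ of $\mu$.

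Let $J$ be the complement of $K$. If $J$ is empty, we are done. Otherwise the rows of the submatrix $A_{I,J}$ are dependent. By Assumption 1(iii), $|I|>|J|$ and the columns of $A_{I,J}$ are independent. Hence $\Delta_J=0$. ∎

The *depth* of a point in a cube is its distance from the boundary of the cube.

**Lemma 6** *For all small $|\gamma|$ and all small $\ell=2^{-k}$, there is $z\in T$ with $|z|\le\ell$ such that $\Phi(\gamma e,z)$ has depth at least $c\ell$ in a grid cube of width $\ell$.*

*Proof* No coordinate vector lies in $T^\perp$, so $T$ contains a unit vector $z'$ without zero entries. Each coordinate of the curve $t\mapsto\Phi(\gamma e,tz')$, $0\le t\le\ell$, is monotone, with speed between a positive constant and $2$. The curve is therefore within $c\ell$ of a grid hyperplane only on a set of parameters of measure $O(c\ell)$. This is less than $\ell$ for small $c$. ∎

Finally, Assumption 1(iii) gives, for $y$ near $x^*$, small $t>0$ and any $j$,
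$$y\pm te_j\in B\quad\Longrightarrow\quad\underline f(B)\le f(y)-ct,\tag{6}$$
where $e_j$ is the $j$-th coordinate vector.

## 4 The Number of Subdivided Boxes

### 4.1 Lower Bound

Let $Z_\rho=\{x\in X:f(x)\le f^*+\rho^2,\ G(x)\le\rho^2\}$. By Lemma 3 there is $C_0$, independent of $\xi$, such that for small $\rho$
$$|q^T(x-x^*)|\le C_0\rho\,(|Pq|+\rho|q|)\qquad\text{for all }x\in Z_\rho,\ q\in\mathbb R^n.\tag{7}$$

**Definition 2** A pair $(\rho,h)$ with $h=2^{-k}\le1$ is *obstructed* if for every $K\in\mathcal K$ there is $q\in\mathbb Z^K$ with
$$\operatorname{dist}\big(q^T(x^*-\xi),h\mathbb Z\big)>C_0\rho\,(|Pq|+\rho|q|).$$

This implies $h\ge2C_0\rho^2$. Let $x^-(B)$ be the vertex of $B$ that minimizes $\nabla f(x^*)^Tx$.

**Lemma 7** *There are $c,c_0>0$ independent of $\xi\in\Xi$, and $\rho_0(\xi)>0$, with the following property. Let $(\rho,h)$ be obstructed, with $\rho\le\rho_0$, $h\le c_0\rho$ and $\varepsilon\le c_0\rho^2$. Then at some time the working list contains at least $c(\rho/h)^d$ boxes $B$ that meet $W$ and satisfy $c\rho\le|x^-(B)-x^*|\le\rho$.*

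*Proof* Call a box *wide* if its width exceeds $w_0$. There are finitely many wide boxes. For small $\rho$, none of their trial points lies in $Z_\rho\setminus\{x^*\}$.

Suppose that a box which is not wide has a trial point $x\in Z_\rho$. Then its parent has width at most $h$. Otherwise Lemma 4 gives $x_K\in\xi_K+h\mathbb Z^K$ for some $K\in\mathcal K$, which contradicts (7) and Definition 2.

For a value $\gamma=O(\rho^2)$ chosen below, put
$$Y=\{\Phi(\gamma e,z):\kappa\rho/2\le|z|\le\kappa\rho\}.$$
Here $\kappa$ is a constant so small that, for small $\rho$, the right-hand side of (5) is at most $\min\{1,\Lambda\}\rho^2/4$ on $Y$. We claim that there is a *critical iteration*: the working list covers $Y$ at its start, and the selected box has width at most $h$ and meets $Z_\rho$.

*Case 1: $x^*$ is not a trial point of a wide box.* Take $\gamma=-\rho^2/(4\Lambda)$. Then $f\le f^*+\rho^2/2$ on $Y$. For small $c_0$ we have $Y\subseteq R$ as long as $U>f^*+\rho^2$. By Lemma 2, the algorithm must reach $U\le f^*+\rho^2$. The first iteration in which this happens records a point of $Z_\rho$, and it is critical.

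*Case 2: $x^*$ is a trial point of a wide box $B_0$.* Take $\gamma=\rho^2/2$. Then $f\le f^*-\Lambda\rho^2/4$ on $Y$, and $Y\subseteq R$ as long as $V>\rho^2$. Consider the first iteration in which $V\le\rho^2$. It records a point $x$ with $0<G(x)\le\rho^2$ and $f(x)<U$. It remains to show $x\in Z_\rho$.

By obstruction, $x^*$ is not a vertex of a wide box. Hence all ancestors of $B_0$ have $\underline f\le f^*-\tau$, with $\tau>0$ independent of $\rho$ and $\varepsilon$. The width of the selected box tends to zero with $\rho$, because finitely many boxes provide only finitely many positive values of $G$. Also $f(x)\ge f^*-C\rho^2$ by Lemma 3. For small $\rho$, the box was therefore selected by $\underline f$ and has $\underline f>f^*-\tau$.

Consequently no ancestor of $B_0$ is in the list. Either $B_0$ has been generated and $U=f^*$, or an ancestor failed (2) at a time when $V>\rho^2$. In the latter case $U\le f^*+\varepsilon/2$, since this ancestor contains $x^*$. In both cases $x\in Z_\rho\setminus\{x^*\}$, which proves the claim.

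In the critical iteration the selection is by $\underline f$, by Lemma 2(iii). The selected box has $\underline f\ge f^*-C\rho^2-Ch\ge f^*-Ch$. Hence $f\ge f^*-Ch$ on *every* box of the list.

Let $y\in Y\cap B$ for such a box $B$. Along the segment from $y$ to $x^-(B)$, the function $f$ decreases at a rate of at least $c$ as long as the segment stays near $x^*$. Since $f(y)\le f^*+Ch$, we obtain $|y-x^-(B)|\le Ch$.

The balls of radius $Ch$ around these vertices thus cover $Y$. The map $x\mapsto P(x-x^*)$ sends $Y$ onto a $d$-dimensional annulus with radii $\kappa\rho/2$ and $\kappa\rho$, so there are at least $c(\rho/h)^d$ of them. The bounds on $|x^-(B)-x^*|$ follow for small $c_0$. ∎

**Theorem 1** *Under Assumption 1 there is $c>0$ such that the following holds, for either definition of $V$.*

*(i) For every $\theta\in(0,1)$ and every $\varepsilon$ there is a set $\mathcal E(\theta,\varepsilon)\subseteq\Xi$ of Lebesgue measure at most $\theta$ such that, for each $\xi\in\Xi$,*
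$$N(\varepsilon)\ge c\,\theta^d\,\Sigma(\varepsilon)$$
*for all sufficiently small $\varepsilon$ with $\xi\notin\mathcal E(\theta,\varepsilon)$.*

*(ii) For almost every $\xi\in\Xi$, we have $N(\varepsilon)\ge c\,\Sigma(\varepsilon)/\log^{2d+1}(1/\varepsilon)$ for all sufficiently small $\varepsilon$.*

*Proof* Put $\rho_j=2^{-j}$ and $\delta_j=\delta(\rho_j)$. Let $h_j$ be the least power of two with $h_j\ge4C_0|\mathcal K|\rho_j\delta_j/\theta$. By Lemma 1, $h_j\le c_0\rho_j$ for large $j$.

Let $\xi$ be uniform in $x^*-[0,1]^n$, let $q\neq0$ be an integer vector, and let $h_j\le1$. Then $q^T(x^*-\xi)$ is uniform modulo $h_j$. Apply this to a minimizer in $\delta_K(\rho_j)$ for each $K$. It follows that the set $\mathcal E_j$ of $\xi\in\Xi$ for which $(\rho_j,h_j)$ is not obstructed has measure at most $\theta/2$. If $h_j>1$, put $\mathcal E_j=\emptyset$.

(i) Let $\Sigma'$ be the sum of $\delta_j^{-d}$ over all $j\ge0$ with $c_0\rho_j^2\ge\varepsilon$. By (4), $\Sigma'\ge c\Sigma(\varepsilon)$. Let $\mathcal E(\theta,\varepsilon)$ consist of those $\xi$ for which the indices with $\xi\in\mathcal E_j$ contribute more than $\Sigma'/2$. By Markov's inequality, its measure is at most $\theta$.

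For any other $\xi$, Lemma 7 provides $c\theta^d\delta_j^{-d}$ boxes for each remaining index $j\ge j_0(\xi,\theta)$. Each box occurs for boundedly many $j$, because $c\rho_j\le|x^-(B)-x^*|\le\rho_j$. All these boxes are eventually subdivided. As $\Sigma'\to\infty$, the indices below $j_0$ are negligible.

(ii) Use $\theta=j^{-2}$ at index $j$. Lemma 1 still gives $h_j\le c_0\rho_j$ for large $j$. By the Borel–Cantelli lemma, for almost every $\xi$ all but finitely many pairs are obstructed. For the largest $j$ with $c_0\rho_j^2\ge\varepsilon$, Lemma 7 gives $N\ge cj^{-2d}\delta_j^{-d}\ge cj^{-2d-1}\Sigma(\varepsilon)$. ∎

### 4.2 Upper Bound

From now on $V$ is monotone. With a pair $(U,V)$ we associate
$$\Gamma=U-f^*+\Lambda V,\qquad b=V-\varepsilon/2,\qquad\hat f=f^*-\Lambda b,\qquad\zeta=\Gamma-(1+\Lambda)\varepsilon/2.$$
Then $R=\{y\in X:f(y)<\hat f+\zeta,\ G(y)<b\}$. Thus $\Gamma$ measures the remaining gap, and $\zeta$ measures the thickness of $R$. The following lemma shows that a coarse box is always waiting in the list.

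**Lemma 8** *There are $L\ge1$, $0<\Gamma_0\le1/(2L)$ and $c>0$ with the following property. At the start of an iteration, let $(U,V)\ge(f^*,0)$ be the current reference point or any componentwise smaller pair. If $\Gamma\le\Gamma_0$ and $\zeta\ge L\Gamma^2$, then the list contains a box with*
$$\underline f\le\hat f-cH,\qquad\text{where }H=\sqrt\zeta\,\delta(\Gamma/\sqrt\zeta).$$

*Proof* Both (3) and Lemma 2(i) remain valid for a smaller pair. The hypotheses and (4) give
$$|b|\le C\Gamma,\qquad\zeta\le\Gamma\le H\le2\sqrt\zeta,\qquad\zeta+\varepsilon/2\ge c\Gamma.$$
We choose small constants $\kappa_0,\kappa_1$, then $\kappa_2\ll\kappa_1$, then $L$ large, and finally $\Gamma_0$ small.

*Step 1: some box of the list has $\underline f\le\hat f-c\Gamma$.* Let $\ell\in(\kappa_0\Gamma/2,\kappa_0\Gamma]$ be a power of two. Lemma 6 with $\gamma=b-\Gamma^2$ gives a point $y$ of depth at least $c\ell$ in a grid cube $Q$ of width $\ell$. By (5), $f(y)\le\hat f+C\Gamma^2$, so $y\in R$. Moreover,
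$$G(x^G(Q))\le b-\Gamma^2+C\ell^2<V,\qquad f(x^G(Q))\le\hat f+C\Gamma^2+C\ell<\hat f+\zeta+\varepsilon/2=U.$$
By (3), $Q$ has not been generated. A box of the list that contains $y$ therefore contains $Q$, and (6) proves the claim.

*Step 2: choice of a point near the grid.* Now put $\gamma=b-\zeta/(2\Lambda)$. By (5), every $y=\Phi(\gamma e,z)$ with $|z|\le2\kappa_1\sqrt\zeta$ satisfies $f(y)\le\hat f+3\zeta/4$. Hence $y\in R$, and both $U-f(y)$ and $V-G(y)$ are at least $c\Gamma$. By (3) there is $c_1>0$, independent of $\kappa_1$ and $\kappa_2$, such that
$$\text{no recorded trial point lies within }c_1\Gamma\text{ of such a point }y.\tag{8}$$

Let $\ell\in(\kappa_1\sqrt\zeta/2,\kappa_1\sqrt\zeta]$ be a power of two. Lemma 6 gives $y_0=\Phi(\gamma e,z_0)$ of depth at least $c\ell$ in a grid cube $Q$ of width $\ell$. For $z\in T$ with $|z|\le\kappa_2\sqrt\zeta$, the point $y=\Phi(\gamma e,z_0+z)$ has depth at least $c\ell/2$ in $Q$, and
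$$|y-y_0-z|\le C(\Gamma+\kappa_1\sqrt\zeta)\,\kappa_2\sqrt\zeta\le\kappa_2\Gamma.\tag{9}$$

Choose $K\in\mathcal K$ attaining the maximum in $\delta(\Gamma/\sqrt\zeta)$, and signs $\sigma\in\{\pm1\}^K$ as in Lemma 5. Consider the symmetric convex body
$$D=\{z_K+x:\ z\in T,\ |z|\le\kappa_2\sqrt\zeta,\ x\in\mathbb R^K,\ |x|\le\kappa_2\Gamma\}.$$
For $q\in\mathbb Z^K\setminus\{0\}$ we have $\max_Dq^Tx=\kappa_2(\sqrt\zeta|Pq|+\Gamma|q|)\ge\kappa_2H$.

Let $h\in(\kappa_2H/(2F),\kappa_2H/F]$ be a power of two. If $h\le10\kappa_2\Gamma$, then $H\le20F\Gamma$, and Step 1 already proves the lemma. So assume $h>10\kappa_2\Gamma$. By the flatness theorem, the translate $(y_0)_K-3\kappa_2\Gamma\sigma+D$ contains a point $p\in\xi_K+h\mathbb Z^K$. By (9), the corresponding point $y$ satisfies
$$\kappa_2\Gamma\le\sigma_j(y_j-p_j)\le5\kappa_2\Gamma<h/2\qquad(j\in K).\tag{10}$$

*Step 3: the box containing $y$.* Let $B$ be a box of the list that contains $y$. If $B\supseteq Q$, then (6) gives $\underline f(B)\le f(y)-c\ell\le f(y)-cH$. Assume now that $B\subset Q$.

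Suppose that no $p_j$, $j\in K$, is interior to the $j$-th edge of $B$. By (10), $\Delta=x^G(B)-y$ then satisfies $\sigma_j\Delta_j\ge-5\kappa_2\Gamma$ for $j\in K$. For $k\le m$, (1) gives
$$g_k(x^G(B))\le G(y)+C\ell^2\le g_k(y)+C\kappa_1^2\Gamma.$$
Thus $(A\Delta)_k\le C\kappa_1^2\Gamma+o(1)|\Delta|$, where $o(1)\to0$ as $\Gamma_0\to0$. Lemma 5 yields $|\Delta|\le C(\kappa_1^2+\kappa_2)\Gamma<c_1\Gamma$, which contradicts (8).

Hence some $p_j$ is interior to the $j$-th edge. This edge is a dyadic interval shifted by $\xi_j$, so it contains $[p_j-h,p_j+h]$. By (10) and (6), $\underline f(B)\le f(y)-ch$.

In both cases $\underline f(B)\le\hat f+\Gamma-cH$. This proves the lemma if $cH\ge2\Gamma$, and Step 1 proves it otherwise. ∎

Boxes far from $x^*$ cannot be counted from data at $x^*$ alone. To include them, call $b_0>0$ *regular* if the following holds for every $a\in(0,b_0]$. The problem $\min\{f(x):x\in X,\ G(x)\le a\}$ has a minimal solution $x_a\in\operatorname{int}X$ at which $\nabla f\ne0$, and at which the gradients of the active constraints are independent and span no coordinate vector.

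**Theorem 2** *Let Assumption 1 hold, and let $V$ be monotone.*

*(i) If $W$ is sufficiently small, then $N(\varepsilon)\le C\,\Sigma(\varepsilon)$.*

*(ii) If $b_0$ is regular, then at most $C\,\Sigma(\varepsilon)$ boxes, anywhere in $X$, enter the list in iterations that start with $V\le b_0$.*

*Proof* Only boundedly many boxes exceed any fixed width. By Lemma 2(iii), it suffices to count boxes $B$ of small width $w$ that enter the list after their parent $B^*$ was selected by $\underline f$. Let $(U,V)$ be the reference point at that selection. By (1) and (2), some $y\in B$ satisfies
$$f(y)\le\hat f+\zeta+Cw^2,\qquad G(y)\le b+Cw^2,\qquad\underline f(B^*)\ge f(y)-Cw.\tag{11}$$
If $\Gamma\le\Gamma_0$, where we may take $\Gamma_0$ small, Lemma 3 gives $y=\Phi(u,z)$ with
$$c(|u-be|+|z|^2)\le\zeta+C(w^2+b^2),\qquad f(y)\ge\hat f-C(w^2+b^2).\tag{12}$$
Call $B$ *central* if it lies within $Cw$ of $x^*$, for a suitable constant $C$. By Lemma 2(ii), there are $O(\log(1/\varepsilon))=O(\Sigma(\varepsilon))$ central boxes.

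*Case 1: $\Gamma\le\Gamma_0$ and $\zeta<L\Gamma^2$.* Then $\Gamma\le C\varepsilon$. By (12), $|y-x^*|\le C(\varepsilon+w)\le Cw$, so $B$ is central.

*Case 2: $\Gamma\le\Gamma_0$ and $\zeta\ge L\Gamma^2$.* Lemma 8, the selection rule, (11) and (12) give
$$\hat f-cH\ge\underline f(B^*)\ge\hat f-Cw-C\Gamma^2.$$
Since $\Gamma^2\le\Gamma_0H$, we obtain $w\ge cH\ge c\Gamma$. By (12), $B$ therefore lies within $Cw$ of the $d$-dimensional disc $x^*+\{z\in T:|z|\le C\sqrt\zeta\}$. If $w\ge\sqrt\zeta$, then $B$ is central.

Group the other boxes by the power of two $\rho$ with $\rho/2<\sqrt\zeta\le\rho$. Here $\varepsilon/2\le\rho\le1$ and $\Gamma/\sqrt\zeta\ge c(\rho+\varepsilon/\rho)$. By (4), $w\ge c\rho\,\delta(\rho+\varepsilon/\rho)$. A group contains at most $C(\rho/w)^d$ boxes of each width $w$, and thus at most $C\delta(\rho+\varepsilon/\rho)^{-d}$ boxes in total.

The groups with $\rho\ge\sqrt\varepsilon$ contribute at most $C\Sigma(\varepsilon)$. For the other groups, the numbers $\varepsilon/\rho$ form a geometric progression with ratio $2$ in $(\sqrt\varepsilon,2]$. By (4), these groups also contribute at most $C\Sigma(\varepsilon)$.

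*Case 3: $\Gamma>\Gamma_0$.* Apply Lemma 8 to a smaller pair whose gap equals $\Gamma_0$. For small $\varepsilon$ this gives $\underline f(B^*)\le f^*-\tau$, with a constant $\tau>0$. Choose $W$ so small that $f\ge f^*-\tau/2$ on $W$. If $B$ meets $W$, then (11) forces $w\ge c$. This proves (i).

For (ii), note that Case 3 also gives $w\ge c$ if $V\le V_0$ for a small constant $V_0$. Indeed, for small $w$, Lemma 3 then yields $f(y)\ge f^*-\tau/2$.

It remains to consider $V\in[V_0,b_0]$. Fix $a$ in this interval. The optimal value $\varphi(a)=f(x_a)$ is less than $f^*$. On the manifold where the constraints active at $x_a$ equal $a$, the KKT conditions give $f=\varphi(a)+O(|x-x_a|^2)$. The proof of Lemma 6 provides a point of this manifold within $C\ell$ of $x_a$, of depth at least $c\ell$ in a grid cube $Q$ of width $\ell$. Moving this point by $O(\ell^2)$ and using (1), we obtain $y'\in Q$ of depth at least $c\ell/2$ with
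$$G(y')<a,\qquad G(x^G(Q))<a,\qquad f(y')\le\varphi(a)+C\ell^2.$$

Fix $\ell$ small, so that in particular $f<f^*$ on $Q$. For $V$ near $a$ and small $\varepsilon$, we have $y'\in R$, and $Q$ has not been generated, by (3). Hence $\underline f(B^*)\le\varphi(a)-c\ell$. The function $\varphi$ is lower semicontinuous, so (11) forces $w\ge c'>0$ for all $V$ in a neighborhood of $a$. Finitely many such neighborhoods cover $[V_0,b_0]$. ∎

*Remark 1* If $U=f^*$ and $V\le\varepsilon/2$ were supplied at the start, only Case 1 would occur, and the count would be $O(\log(1/\varepsilon))$. The polynomial growth is thus caused by the search for upper bounds, which the cluster analysis in [9] excludes by assumption.

## 5 The Exponent

**Theorem 3** *Let Assumption 1 hold.*

*(i) We always have $c\,\varepsilon^{-\frac d2(1-d/s)}\le\Sigma(\varepsilon)\le C\varepsilon^{-d/2}$. If $A$ is rational, then $\Sigma(\varepsilon)=\Theta(\varepsilon^{-d/2})$.*

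*(ii) For Lebesgue almost every $A$, we have $\Sigma(\varepsilon)=\varepsilon^{-\frac d2(1-d/s)+o(1)}$.*

*(iii) If $A$ has algebraic entries, then $\Sigma(\varepsilon)=\varepsilon^{-d\nu/2+o(1)}$ with*
$$\nu=\min_{K\in\mathcal K}\ \max_{E}\ \frac{\dim(E\cap T^\perp)}{\dim E},$$
*where $E$ runs over the nonzero rational subspaces of $\mathbb R^K$.*

*Proof* (i) The general bounds follow from Lemma 1 and (4). If $A$ is rational, then each $\mathbb R^K\cap T^\perp$, $K\in\mathcal K$, is a nonzero rational subspace. Hence $\delta(\rho)\le C\rho$.

(ii) Let $A$ have independent standard Gaussian entries. Then $T$ is uniformly distributed, so $|Pq|\le t|q|$ has probability at most $Ct^d$ for each $q\neq0$. Fix $\eta>0$ and take $t=|q|^{-|K|/d-\eta}$. These probabilities are summable over $\mathbb Z^K\setminus\{0\}$.

Thus, almost surely and for every $K$ with $|K|>d$, we have $|Pq|\ge c|q|^{1-|K|/d-\eta}$ for all nonzero $q\in\mathbb Z^K$. Minimizing over $|q|$ and letting $\eta\to0$ gives $\delta_K(\rho)\ge\rho^{1-d/|K|+o(1)}$. Choose $K\in\mathcal K$ with $|K|=s$, and combine this with Lemma 1.

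(iii) Let $\nu_K$ be the inner maximum. It suffices to show $\delta_K(\rho)=\rho^{\nu_K+o(1)}$. Lemma 1 gives the upper bound. For $\nu_K=1$ the lower bound is trivial, so let $\nu_K<1$ and $\eta>0$. We show by induction on $k=\dim E$ that every nonzero rational $E\subseteq\mathbb R^K$ satisfies
$$|Pq|+\rho|q|\ge c_E\,\rho^{\nu_K+\eta}\qquad(0\ne q\in E\cap\mathbb Z^n,\ 0<\rho\le1).$$

For $k=1$ we have $E\not\subseteq T^\perp$, so $|Pq|\ge c$. Let $k\ge2$ and $a=\dim(E\cap T^\perp)\le\nu_Kk$. In the coordinates of a basis of the lattice $E\cap\mathbb Z^n$, choose $k$ independent forms with real algebraic coefficients, of which $k-a$ vanish on $E\cap T^\perp$. These $k-a$ forms are bounded by $C|Pq|$.

If $|Pq|+\rho|q|\le\rho^{\nu_K+\eta}$, then $|q|\le1/\rho$, and the product of all $k$ forms is at most
$$C\rho^{(\nu_K+\eta)k-a}\le C|q|^{-\eta k}$$
in absolute value. By the Subspace Theorem, all such $q$ lie in finitely many proper rational subspaces of $E$, independent of $\rho$. Apply the induction hypothesis to these subspaces. ∎

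Theorems 1–3 combine to the following result.

**Corollary 1** *Let Assumption 1 hold, let $V$ be monotone, and let $W$ be sufficiently small. For almost every position $\xi\in\Xi$,*
$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=\begin{cases}\dfrac d2\Big(1-\dfrac ds\Big)&\text{for almost every }A,\\[2mm]\dfrac{d\nu}2&\text{for algebraic }A.\end{cases}$$
*For every $A$, the lower limit is at least $\frac d2(1-\frac ds)\ge\frac14$ for almost every $\xi\in\Xi$.*

For $m=1$, the smallest rational subspace containing $T^\perp$ has dimension $t$, the $\mathbb Q$-dimension of the span of the entries of $A$. The two exponents are then $(n-1)/(2n)$ and $(n-1)/(2t)$.

The algebraic case covers all polynomial problems with rational coefficients that satisfy Assumption 1. Indeed, $(x^*,\lambda)$ is a nonsingular solution of the KKT equations and is therefore algebraic.

## 6 Examples

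### 6.1 Illustrative Example

In Example 1, Assumption 1 holds with $d=1$ and $\xi=0$. The minimal solution at constraint level $b$ is $x^*-ta$, where $|a|^2(t^2+t)=b$. For both vectors $a$, this point is interior when $b\le\frac12$, so $b_0=\frac12$ is regular.

The first iteration records $(\frac12,0)^T$ or $(0,\frac12)^T$. Both points satisfy $f<f^*$ and $0<G<\frac12$. By Theorem 2(ii), the total number of iterations is $O(\Sigma(\varepsilon))$.

For the lower bounds put $\rho^2=\varepsilon/c_0$. Note that $\operatorname{dist}(q^Tx^*,h\mathbb Z)=h/3$ whenever $3\nmid q_1+q_2$.

For $a=(1,1)^T$ we have $\Sigma(\varepsilon)=\Theta(\varepsilon^{-1/2})$. The vector $q=(1,1)^T$ obstructs a pair with $h=\Theta(\rho^2)$. Lemma 7 gives at least $c\varepsilon^{-1/2}$ iterations.

For $a=(1,\sqrt2)^T$ we have $|Pq|\ge c/|q|$, and hence $\Sigma(\varepsilon)=O(\varepsilon^{-1/4})$. The integer vectors defined by $q_2+q_1\sqrt2=(1+\sqrt2)^k$ grow geometrically and satisfy $|Pq|\le C/|q|$. Two consecutive ones form a basis of $\mathbb Z^2$, so one of them has $3\nmid q_1+q_2$. Such a vector with $|q|=\Theta(\rho^{-1/2})$ obstructs a pair with $h=\Theta(\rho^{3/2})$. Lemma 7 gives at least $c\varepsilon^{-1/4}$ iterations.

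### 6.2 A Test Instance

The instance FF of [6] minimizes $1-\exp(-|x-e/\sqrt n|^2)$ over $[-2,2]^n$ subject to $\frac12-\exp(-|x+e/\sqrt n|^2)\le0$. For $n\ge2$ it satisfies Assumption 1, with $x^*=(\sqrt{\ln2}-1)e/\sqrt n$ and $T^\perp=\mathbb Re$. Theorem 2 gives $N(\varepsilon)=O(\varepsilon^{-(n-1)/2})$.

After scaling to the unit cube, the number $\tau=e^T(x^*-\xi)$ is irrational. Hence $\operatorname{dist}(2^k\tau,\mathbb Z)\ge\frac14$ for infinitely many $k$, since a smaller distance doubles at the next step. Lemma 7 with $q=e$ and $h=2^{-k}=\Theta(\rho^2)$ shows that the order $\varepsilon^{-(n-1)/2}$ is attained along a sequence $\varepsilon\to0$.

Now rotate both functions about the origin and keep the cube. For almost every rotation, Theorems 2 and 3 give $N(\varepsilon)\le\varepsilon^{-(n-1)/(2n)+o(1)}$. The rotation thus reduces the exponent by a factor of at least $n$.

## 7 Conclusions

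Near a nondegenerate interior solution in general position, the work of the filtering branch and bound is governed by how well integer vectors approximate the normal space of the active constraints. Rational normal spaces give the largest exponent and generic ones the smallest. Even the smallest exponent is at least $1/4$ for almost every position of the cube. We have not treated minimal solutions on the boundary of the cube or Jacobians with vanishing minors. Whether Theorem 2 remains true without the monotonicity of $V$ is also open.
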